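# How fast may the sample size shrink? Sharp error and cost bounds for a proximal stochastic gradient method with a variance test

Claude

*Autonomous unpublished manuscript*

*Keywords:* Adaptive sampling; Selection bias; Stochastic optimization; Variable metric

**Abstract.** Adaptive sampling methods discard a mini-batch whose sample variance is too large and draw a larger one. The method of Cascarano et al. also reduces the sample size by a fraction $\kappa$ after every step. Its accepted gradients are biased, and its sample size can keep returning to values at which rare examples go unseen. We determine what shrinking costs and what it saves. Over $K$ iterations, the worst-case mean squared gradient error exceeds the tolerance by a factor of order $(1+\kappa\log K)^2$. The worst-case sampling cost exceeds that of a method with known variance by a factor of order $\min(K,1/\kappa)$. Both orders are attained on one-dimensional least squares problems, and their product is smallest for $\kappa$ of order $1/\log K$. The error bound requires only Lipschitz component gradients and finite variance at the starting point. It yields almost sure stationarity on non-convex composite problems, with metrics that may depend on the accepted batch.

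## 1. Introduction

Training a regularized statistical model leads to the problem

$$\min_{x\in\mathbb R^d}P(x):=F(x)+R(x),\qquad F(x)=\mathbb E f(x,\xi),\tag{1}$$

where $f(\cdot,\xi)$ is the smooth loss of a random example $\xi$ and $R$ is convex. The empirical risk corresponds to $\xi$ uniform on $\{1,\dots,N\}$. Proximal stochastic gradient methods replace $\nabla F$ by a mini-batch average. If the gradient variance is at most a known $\bar\sigma^2$, batches of size $\bar\sigma^2/\varepsilon$ give mean squared error at most $\varepsilon$, and $O(\epsilon^{-4})$ gradients give an $\epsilon$-stationary point [1].

The variance is rarely known, so practical methods estimate it from the batch [2–5]. Prox-LISA [5] compares this estimate with a tolerance and redraws a larger batch when the test fails. Its variable metric successor, due to Cascarano, Franchini, Kobler, Porta and Sebastiani [6], also multiplies the sample size by $1-\kappa$ after each iteration, with $\kappa=1/3$ in the experiments. The theorems in [6] assume unbiased gradients of prescribed true variance, so $\kappa$ plays no part in them. We ask how large $\kappa$ may be, and what a positive $\kappa$ gains.

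Earlier analyses do not answer this question. Those in [2–4] concern tests with exact variances. Sequential rules in the tradition of Chow and Robbins [7] have been analysed with a prescribed, diverging lower bound on the sample size [8]. Ji and Lan [9] estimate the variance from separate batches and work on an event where these estimates are accurate. Jastrzębski [10] shows that tests on the current batch cannot enforce a relative variance condition, and avoids them by fixing the tolerance beforehand. That analysis uses an oracle of prescribed variance, which mini-batches provide when a variance bound is available. Finally, Bahadur and Savage [11] showed that finite variance alone does not allow a sample to certify its mean. We therefore bound the errors in aggregate along the run. We know of no earlier guarantee for a variance test combined with shrinking.

*Contributions.*

- We bound the accumulated squared error of the accepted gradients (Theorem 1) and deduce convergence (Theorem 2). Neither bounded variance, higher moments nor a growing minimum sample size is assumed.
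- We bound the number of sampled gradients, discarded ones included (Theorem 3).
- We show that both bounds have the right order for every $\kappa\in[0,1/2]$ (Theorem 4).
- We show that capping the sample size at $N$, as in [6], can destroy convergence, and we give a remedy (Proposition 1).

The resulting worst-case orders are as follows.

| Shrinking rate $\kappa$ | Error factor | Cost factor |
|---|---|---|
| $0$, as in [5] | $1$ | $K$ |
| constant, as in [6] | $\log^2K$ | $1$ |
| $1/\log K$ | $1$ | $\log K$ |

*Notations.*

- $C$ denotes an absolute constant that may change from line to line. We write $y_+=\max(y,0)$ and $1/0=\infty$.
- $\mathcal M_\mu$ is the set of symmetric matrices with spectrum in $[1/\mu,\mu]$, and $\|x\|_D^2=x^TDx$.
- $\operatorname{prox}^D_{\alpha R}(x)$ minimizes $R(y)+\|y-x\|_D^2/(2\alpha)$ over $y$, and $\partial P=\nabla F+\partial R$.

## 2. The method and its convergence analysis

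We make the following assumptions.

(i) $R$ is proper, convex and lower semicontinuous, and $P\ge P^*>-\infty$.

(ii) Every $\nabla f(\cdot,\xi)$ is $L$-Lipschitz, and $\nabla F=\mathbb E\nabla f(\cdot,\xi)$.

(iii) The variance $\sigma^2(x)=\mathbb E\|\nabla f(x,\xi)-\nabla F(x)\|^2$ is finite at the deterministic starting point $x^{(1)}\in\operatorname{dom}R$.

For an empirical risk, (iii) is automatic.

**Algorithm 1.** Given an integer $\underline N\ge2$, rates $\kappa_k\in[0,1/2]$, bounds $0<\underline\alpha\le\overline\alpha$ and $\mu\ge1$, repeat for $k=1,2,\dots$

> **Step 1 (shrinking).** Set $n=\underline N$ if $k=1$, and $n=\max(\underline N,\lfloor(1-\kappa_k)N_{k-1}\rfloor)$ otherwise. Choose a tolerance $\overline V_k>0$, which may depend on the past.
>
> **Step 2 (trial).** Draw $n$ fresh independent gradients $G_i=\nabla f(x^{(k)},\xi_i)$. Compute their mean $g$ and $S=\frac1{n-1}\sum_i\|G_i-g\|^2$. If $S/n>\overline V_k$, discard the batch, set $n\leftarrow\lceil S/\overline V_k\rceil$ and repeat Step 2.
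>
> **Step 3 (update).** Set $N_k=n$ and $g_k=g$. Choose $\alpha_k\in[\underline\alpha,\overline\alpha]$ and $D_k\in\mathcal M_\mu$, possibly using the accepted batch, and set
> $$x^{(k+1)}=\operatorname{prox}^{D_k}_{\alpha_kR}\big(x^{(k)}-\alpha_kD_k^{-1}g_k\big).$$

Steps 1 and 2 are the sampling rule of [6], with replacement and without the cap $n\le N$. A factor $2$ has been absorbed into the tolerance.

Let $\mathcal F_k$ be the history before the first trial of iteration $k$, and let $n_{k,1}<n_{k,2}<\dots$ be the trial sizes of that iteration. Put

$$e_k=g_k-\nabla F(x^{(k)}),\qquad \sigma_k=\sigma(x^{(k)}),\qquad \lambda_k=2L\|x^{(k+1)}-x^{(k)}\|.$$

Our condition on the tolerances is

$$\overline V_k\le\eta_k/\theta_k^2,\qquad \theta_k\ge\max(1,\kappa_k\log k),\tag{2}$$

where $\eta_k,\theta_k$ are positive and deterministic, $\eta_k$ and $\theta_k/k$ are non-increasing, and $\theta_k$ is non-decreasing. For a constant rate one can take $\theta_k=1+\kappa\log k$.

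To describe the noise at $x^{(k)}$, take two further independent examples $\xi,\xi'$ and set $h_k=\|\nabla f(x^{(k)},\xi)-\nabla f(x^{(k)},\xi')\|$. Averaging over $\xi,\xi'$ only, define for $s\ge0$

$$p_k(s)=\mathbb P(h_k>s),\qquad b_k(s)=\mathbb E(h_k-s)_+=\int_s^\infty p_k .$$

Since $\mathbb Eh_k^2=2\sigma_k^2$,

$$\int_0^\infty b_k=\sigma_k^2,\qquad s\,b_k(s)\le\sigma_k^2/2,\qquad s^2p_k(s)\le2\sigma_k^2.\tag{3}$$

By (ii), $|h_{k+1}-h_k|\le\lambda_k$. Hence $\sigma_k^2\le2\sigma_1^2+2k\sum_{i<k}\lambda_i^2$, and

$$b_{k+1}(s+\lambda_k)\le b_k(s),\qquad \sum_{k\le K}k^{-3}\sigma_k^2\le C\Big(\sigma_1^2+\sum_{k<K}\lambda_k^2\Big).\tag{4}$$

A batch of size $n$ contains $\lfloor n/2\rfloor\ge n/3$ disjoint pairs. Its diameter $\operatorname{diam}=\max_{i,j}\|G_i-G_j\|$ therefore satisfies, given the past,

$$\mathbb P(\operatorname{diam}\le s)\le e^{-np_k(s)/3}.\tag{5}$$

Moreover $\operatorname{diam}^2\le2(n-1)S$. Since $\mathbb ES=\sigma_k^2$, a trial with $n\ge2\sigma_k^2/\overline V_k$ is accepted with probability at least $1/2$. Thus Step 2 terminates almost surely.

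A rejection may increase $n$ by a single unit. Lemma 1 shows that the test nevertheless cannot select among many batches of similar size. The proof uses a Huber-type centre [12], the fourth moment method [13] and Harris' inequality [14], which states that two decreasing events in independent real variables are non-negatively correlated.

**Lemma 1.** *Fix an iteration and an integer $n\ge2$. Given the history at the moment when the trial size first lies in $[n,2n)$, the expected number of trials of this iteration with size in $[n,2n)$ is at most $350$.*

**Proof.** Sizes increase strictly, so we may assume $n\ge116$. Rescale so that $\overline V_k=1$, and let $G$ be a sampled gradient.

For $c\in\mathbb R^d$, let $\varrho(c)$ be the least radius with $\mathbb P(\|G-c\|>\varrho(c))\le1/(4n)$, and let $\Pi_c$ be the projection onto the corresponding closed ball. The function $\varrho$ is 1-Lipschitz. Any two of these balls intersect, so $\|\Pi_cG\|\le2\varrho(0)+\|G\|$. The map $c\mapsto\mathbb E\Pi_cG$ is therefore continuous and bounded, and it has a fixed point $c$ by Brouwer's theorem.

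Put $Y=\Pi_cG-c$, $X=\|Y\|^2$ and $s=\mathbb EX$. Then $\mathbb EY=0$, $X\le\varrho(c)^2$ and $\mathbb P(X=\varrho(c)^2)\ge1/(4n)$. For a trial of size $m\in[n,2n)$, let $\Sigma=\sum_{i\le m}(X_i-s)$ and $v^2=\mathbb E\Sigma^2$. We claim that

$$\mathbb P(\Sigma\le2s)\ge\tfrac1{28},\qquad\mathbb P(\Sigma\ge-2s)\ge\tfrac1{28}.$$

If $v\le s$, this follows from Chebyshev's inequality. If $v>s$, then $v^2\ge(\varrho(c)^2-s)^2/4$ gives $|X-s|\le2v$, so $\mathbb E\Sigma^4\le7v^4$. Hölder's inequality yields $\mathbb E|\Sigma|\ge v/\sqrt7$. The claim follows because $\frac12\mathbb E|\Sigma|=\mathbb E(\pm\Sigma)_+\le v\,\mathbb P(\pm\Sigma>0)^{1/2}$.

Suppose $m\ge s+3$. With probability at least $1/2$, no sample is moved by $\Pi_c$. This event and $\{\Sigma\le2s\}$ are decreasing in the variables $\|G_i-c\|$, so both occur with probability at least $1/56$. Then $S\le(m+2)s/(m-1)\le m$, and the batch is accepted.

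Suppose $m<s-232$. Projection does not increase pairwise distances, so $(m-1)S\ge\sum_iX_i-m\|\bar Y\|^2$, where $\bar Y$ is the sample mean. By Markov's inequality, $m\|\bar Y\|^2>56s$ has probability at most $1/56$. Hence, with probability at least $1/56$,

$$S\ge(1-58/n)s\ge\min(s,4n)-232\ge\min(s-232,2n)>m.$$

The next size is then at least $\min(s-232,2n)$.

Each of these two ranges thus receives at most $56$ trials in expectation. At most $235$ sizes lie between them. □

Call $[2^i\underline N,2^{i+1}\underline N)$ the *band* of index $i\ge0$. Let $B_k(J)$ be the number of bands of index at most $J$ visited in iteration $k$. The band index, truncated at $J$, rises by at least $B_k(J)-1$ during that iteration and falls by at most one in Step 1. Consequently

$$\sum_{k\le K}B_k(J)\le2K+J.\tag{6}$$

Lemma 2 shows that a test which censors the noise above a level $T$ creates a bias of order at most $b_k(T)$.

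**Lemma 2.** *Consider a trial of size $n$ at $x^{(k)}$, conditionally on the past. Let $T>0$ and $\beta=b_k(T)$, and let $A$ be an event on which $2(n-1)S\le T^2$. Then*

$$\mathbb E\big[\|g-\nabla F(x^{(k)})\|^2\mathbf 1_A\big]\le C\min\Big(\frac{T^2}{n^2},\frac{\sigma_k^2}n\Big)+8\beta^2\,\mathbb P(A)+C(T^2+\beta^2)e^{-n/12}.$$

**Proof.** Let $Z_i=G_i-\nabla F(x^{(k)})$, with sample mean $\bar Z$, and let $p=p_k(T)$. Averaging over a point $c$ distributed as $Z_1$ shows that some $c$ satisfies

$$\mathbb P(u_i>0)\le2p,\qquad\mathbb Eu_i\le2\beta,\qquad\text{where }u_i=(\|Z_i-c\|-T)_+ .$$

Indeed, $\mathbb P(u_i>0)/p+\mathbb Eu_i/\beta$ has average $2$ if $p>0$, and almost every $c$ works if $p=0$.

Since $\mathbb EZ_i=0$, we have $\|c\|\le T+2\beta$. On $A$ the diameter is at most $T$, so $\|\bar Z\|\le3T+2\beta+u_i$ for every $i$. Therefore, on $A$,

$$\|\bar Z\|^2\le H:=2(3T+2\beta)^2+2u_1u_2.$$

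The variable $H$ depends only on $Z_1,Z_2$, and $\mathbb EH\le C(T^2+\beta^2)$.

If $p>1/4$, the other $\lfloor n/2\rfloor-1$ disjoint pairs all have distance at most $T$ with probability at most $Ce^{-n/12}$. This proves the lemma in that case.

Let $p\le1/4$. The part of $A$ on which all $u_i$ are positive contributes at most $2^{2-n}\mathbb EH$. On the remaining part $A'$, every $Z_i$ equals its projection $Y_i$ onto the ball of centre $c$ and radius $2T$. As $\|\mathbb EY_1\|\le\mathbb Eu_1\le2\beta$,

$$\|\bar Z\|^2\le8\beta^2+2\|\bar Y-\mathbb EY_1\|^2\quad\text{on }A'.$$

The variance $s$ of $Y_1$ is at most $\sigma_k^2$, so the last term has expectation at most $2\sigma_k^2/n$.

For the other bound in the minimum, put $\psi=ns/T^2$. Since $\|Y_1-\mathbb EY_1\|\le4T$,

$$\mathbb E\|\bar Y-\mathbb EY_1\|^4\le\frac{3s^2}{n^2}+\frac{16T^2s}{n^3}=\frac{T^4}{n^4}(3\psi^2+16\psi).$$

The independent variables $U_i=\|Y_{2i}-Y_{2i-1}\|^2/(16T^2)$, $i\le n/2$, lie in $[0,1]$ and have mean $\psi/(8n)$. On $A'$ their sum is at most $1/16$. From $\mathbb Ee^{-U_i}\le1-\mathbb EU_i/2$ we get $\mathbb P(A')\le e^{1/16-\psi/48}$. The Cauchy–Schwarz inequality now gives $\mathbb E[\|\bar Y-\mathbb EY_1\|^2\mathbf 1_{A'}]\le CT^2/n^2$. □

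We control the bias through a potential, namely a weighted area under $b_k$ to the right of the current censoring level. Rejections decrease this area and shrinking increases it. The weight is exponential for small biases, in the spirit of Hajek's drift analysis [15], so that rejections outweigh shrinking. It is linear for large biases, so that moving the iterate has only a quadratic cost.

First we regularize $\eta_k$. Replacing it by $\max_{j\le k}(j/k)^2\eta_j$ preserves (2) and monotonicity. It multiplies the partial sums by at most $4$, because $j^2\eta_j\le2\sum_{i\le j}i\eta_i$. Until the end of the proof of Theorem 1 we may thus assume that $k^2\eta_k$ is non-decreasing.

Put $a_k=\sqrt{2\eta_k}/\theta_k$, so that $1\le a_{k-1}/a_k\le k^2/(k-1)^2\le1+6/k$. After a trial of size $n$, let $n^+$ be the next size, with $n^+=n$ upon acceptance. Since $S\le n^+\overline V_k$,

$$\operatorname{diam}^2\le2(n-1)S\le(n^+a_k)^2.\tag{7}$$

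Define the levels

$$t_k=n_{k,1}a_k,\qquad T_k=N_ka_k,\qquad\widehat T_k=\frac{n_{k,1}a_{k-1}}{1-\kappa_k},\qquad T_{k,j}=\max(\widehat T_k,n_{k,j}a_k),$$

with $\widehat T_1=t_1$. Set $r_k=800\sqrt{\eta_k}$ and $\tau_k=r_k/(6\log(k+1))$. For $k\ge2$,

$$t_k\le\widehat T_k\le8t_k,\qquad\widehat T_k\ge T_{k-1}-2a_{k-1},\qquad\widehat T_k-t_k\le n_{k,1}\tau_k/6.\tag{8}$$

The second relation follows from Step 1. The third follows from $\widehat T_k-t_k\le(2\kappa_k+12/k)t_k$ and $(2\kappa_k+12/k)\log(k+1)\le15\theta_k$.

The weight, its primitive and the potential are

$$w_k(y)=\int_0^y\min\big(1,e^{(z-r_k)/\tau_k}\big)\,dz,\qquad\Omega_k(y)=\int_0^yw_k,\qquad W_k(T)=\int_T^\infty w_k(b_k(s))\,ds.$$

Let $\rho_k=w_k'(0)=(k+1)^{-6}$. For $y,z\ge0$,

$$y-r_k\le w_k(y)\le y,\qquad w_k(y)^2\le2\Omega_k(y),\tag{9}$$

$$w_k(y+z)\le e^{z/\tau_k}\big(w_k(y)+\rho_kz\big),\qquad w_k(y)\le\Omega_k(y)/\tau_k+\rho_ky.\tag{10}$$

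The relations (10) follow by integrating $w_k'(y+z)\le e^{z/\tau_k}w_k'(y)$ and $\tau_kw_k''\le w_k'$. By (3) and (9), $0\le W_k\le\sigma_k^2$.

Finally, for every trial that takes place, put

$$\Gamma_{k,j}=\frac{n_{k,j}\,\Omega_k(b_k(T_{k,j}))}{3+n_{k,j}\,p_k(T_{k,j})}.$$

Lemma 3 is the central estimate.

**Lemma 3.** *For every $K$,*

$$\mathbb E\sum_{k\le K}\sum_j\Gamma_{k,j}\le C\Big(\sigma_1^2+\sum_{k\le K}\eta_k+\mathbb E\sum_{k<K}\lambda_k^2\Big).$$

**Proof.** We may assume that the right-hand side is finite, so that $\sigma_k^2$ is integrable for $k\le K$. The potential changes for four reasons.

*Rejections.* Consider trial $j$, with $n=n_{k,j}$ and $T=T_{k,j}$. By (7), the level $\max(\widehat T_k,n^+a_k)$ after the trial is at least $\max(T,\operatorname{diam})$. By (5) and $1-e^{-y}\ge y/(1+y)$, the conditional expected decrease of $W_k$ is at least

$$\int_T^\infty\big(1-e^{-np_k(s)/3}\big)w_k(b_k(s))\,ds\ge\frac n{3+np_k(T)}\int_T^\infty p_k(s)\,w_k(b_k(s))\,ds=\Gamma_{k,j}.$$

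The equality uses $b_k'=-p_k$. Summing over the trials gives

$$\mathbb E\Big[W_k\big(\max(\widehat T_k,T_k)\big)+\sum_j\Gamma_{k,j}\,\Big|\,\mathcal F_k\Big]\le W_k(\widehat T_k).\tag{11}$$

For $k=1$ we have $T_1\ge\widehat T_1$, and the right-hand side is at most $\sigma_1^2$. Let now $k\ge2$, $n=n_{k,1}$ and $\beta=b_k(\widehat T_k)$.

*Shrinking.* Since $T_k\ge t_k$,

$$\ell_k:=W_k(T_k)-W_k\big(\max(\widehat T_k,T_k)\big)=\int_{t_k}^{\widehat T_k}\mathbf 1_{\{T_k\le s\}}\,w_k(b_k(s))\,ds.$$

By (7), $T_k$ is at least the diameter of the first batch, so $\mathbb P(T_k\le s\mid\mathcal F_k)\le e^{-np_k(s)/3}$. In the range of integration, $b_k(s)\le\beta+z$ with $z=(\widehat T_k-t_k)p_k(s)$, and (8) gives $z/\tau_k\le np_k(s)/6$. Using (10), (8) and (3),

$$\begin{aligned}\mathbb E[\ell_k\mid\mathcal F_k]&\le(\widehat T_k-t_k)\,e^{-np_k(\widehat T_k)/6}\,w_k(\beta)+\rho_k(\widehat T_k-t_k)^2p_k(t_k)\\&\le\tfrac n6\,e^{-np_k(\widehat T_k)/6}\,\Omega_k(\beta)+\rho_k\widehat T_k\beta+49\rho_kt_k^2p_k(t_k)\\&\le\tfrac23\Gamma_{k,1}+99k^{-3}\sigma_k^2.\end{aligned}\tag{12}$$

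The last line uses $(3+y)e^{-y/6}\le6e^{-1/2}<4$.

*Motion of the iterate.* Let $\Lambda_k=\lambda_{k-1}+2a_{k-1}$, and split the integral $W_k(\widehat T_k)$ at $\widehat T_k+\Lambda_k$. By (4) and (8),

$$W_k(\widehat T_k)\le\Lambda_kw_k(\beta)+\int_{T_{k-1}}^\infty w_k(b_{k-1}(s))\,ds.\tag{13}$$

As $n\ge2$, (9) gives $\Gamma_{k,1}\ge w_k(\beta)^2/5$. Hence $\Lambda_kw_k(\beta)\le\Gamma_{k,1}/6+8\Lambda_k^2$.

*Change of weight.* Let $\delta_k=r_{k-1}-r_k\ge0$. Since $\tau_k\le\tau_{k-1}$, we have $w_{k-1}'(z)\ge w_k'(z-\delta_k)$, where $w_k'$ is extended to negative arguments by the same formula. Thus $w_k-w_{k-1}\le\delta_k$. For $y\le r_k/2$ we also have $w_k(y)\le k^{-3}y$.

Let $M(y)$ be the length of $\{s\ge0:b_1(s)>y\}$. It is non-increasing, with integral $\sigma_1^2$. By (4), the corresponding length for $b_{k-1}$ is at most $M(y)+\sum_{i\le k-2}\lambda_i$. So the integral in (13) is at most

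$$W_{k-1}(T_{k-1})+k^{-3}\sigma_{k-1}^2+\delta_kM(r_k/2)+\delta_k\sum_{i\le k-2}\lambda_i.\tag{14}$$

Combining (11)–(14), we obtain

$$\begin{aligned}\mathbb EW_k(T_k)+\tfrac16\mathbb E\sum_j\Gamma_{k,j}\le{}&\mathbb EW_{k-1}(T_{k-1})+\delta_kM(r_k/2)\\&+\mathbb E\Big[8\Lambda_k^2+99k^{-3}(\sigma_k^2+\sigma_{k-1}^2)+\delta_k\sum_{i\le k-2}\lambda_i\Big].\end{aligned}$$

We sum over $2\le k\le K$ and add the case $k=1$. Since $r_{k-1}\le2r_k$,

$$\sum_k\delta_kM(r_k/2)\le\sum_k\int_{r_k}^{r_{k-1}}M(y/4)\,dy\le4\sigma_1^2.$$

Moreover, $\sum_k\delta_k\sum_{i\le k-2}\lambda_i\le\sum_{i<K}r_i\lambda_i\le C\sum_{i<K}(\eta_i+\lambda_i^2)$. The remaining terms are bounded by (4) and $\Lambda_k^2\le C(\lambda_{k-1}^2+\eta_{k-1})$. □

Theorem 1 replaces the assumptions of unbiasedness and prescribed variance in [6]. Its last term resembles the error bounds for recursive gradient estimators [16], although no gradient is reused here.

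**Theorem 1.** *Assume (ii), (iii) and (2). There is an absolute constant $C_0$ such that, for every $K$,*

$$\mathbb E\sum_{k\le K}\|e_k\|^2\le C_0\Big(\sum_{k\le K}\eta_k+\frac{\sigma_1^2}{\underline N}+\frac{L^2}{\underline N}\,\mathbb E\sum_{k<K}\|x^{(k+1)}-x^{(k)}\|^2\Big).\tag{15}$$

*The bound holds for any $\mathcal F_k$-measurable points $x^{(k)}$, whether or not they are produced by Step 3.*

**Proof.** None of the lemmas used the formula for $x^{(k+1)}$. Consider trial $j$ of iteration $k$, with size $n$ and acceptance event $A$. By (7), Lemma 2 applies with $T=T_{k,j}$.

By (8), $T^2\le128n^2\eta_k$. By (9), $\beta^2\le2r_k^2+4\Omega_k(\beta)$. By (5), both $\mathbb P(A)$ and $e^{-n/12}$ are at most $e^{-np_k(T)/12}\le12/(3+np_k(T))$. Given the past, the trial therefore contributes at most

$$C\Big(\min\big(\eta_k,\sigma_k^2/n\big)+\eta_k\mathbb P(A)+\eta_kn^2e^{-n/12}+\Gamma_{k,j}/\underline N\Big)$$

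to the expectation of $\|e_k\|^2$.

Now sum over $j$. The conditional acceptance probabilities have expected sum $1$. The sizes are distinct, so the numbers $n^2e^{-n/12}$ sum to at most $C$. For the first term we use Lemma 1, with the bound $\eta_k$ in bands of index at most $k$ and the bound $\sigma_k^2/n$ in the others. This gives

$$\mathbb E\|e_k\|^2\le C\,\mathbb E\Big[\eta_k\big(1+B_k(k)\big)+\frac1{\underline N}\Big(2^{-k}\sigma_k^2+\sum_j\Gamma_{k,j}\Big)\Big].$$

By (6), $\sum_{k\le m}B_k(k)\le3m$ for all $m$. Since $\eta_k$ is non-increasing, summation by parts yields $\sum_{k\le K}\eta_kB_k(k)\le3\sum_{k\le K}\eta_k$. Lemma 3 and (4) complete the proof. □

Theorem 2 draws the consequences for problem (1).

**Theorem 2.** *Assume (i)–(iii), (2) and $L\mu\overline\alpha\le\min\big(1,\sqrt{\underline N/(8C_0)}\big)$. There is a constant $C'$, depending only on $\mu,\underline\alpha,\overline\alpha$, such that for every $K$*

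$$\mathbb E\sum_{k\le K}\Big(\|e_k\|^2+\operatorname{dist}\big(0,\partial P(x^{(k+1)})\big)^2\Big)\le C'\Big(P(x^{(1)})-P^*+\frac{\sigma_1^2}{\underline N}+\sum_{k\le K}\eta_k\Big).$$

*If $\sum_k\eta_k<\infty$, then almost surely $P(x^{(k)})$ converges and every limit point of $\{x^{(k)}\}$ is stationary. If, in addition, $F$ is convex and the solution set is non-empty and bounded, then the distance from $x^{(k)}$ to that set tends to zero almost surely.*

**Proof.** Let $\Delta_k=x^{(k+1)}-x^{(k)}$ and $m=1/(\mu\overline\alpha)\ge L$. Step 3 means that $-g_k-D_k\Delta_k/\alpha_k\in\partial R(x^{(k+1)})$. Convexity of $R$ and smoothness of $F$ give

$$P(x^{(k+1)})-P(x^{(k)})\le-e_k^T\Delta_k-\frac m2\|\Delta_k\|^2\le\frac{\|e_k\|^2}m-\frac m4\|\Delta_k\|^2.\tag{16}$$

Hence

$$\sum_{k\le K}\|\Delta_k\|^2\le\frac4m\big(P(x^{(1)})-P^*\big)+\frac4{m^2}\sum_{k\le K}\|e_k\|^2.$$

The right-hand side of (15) involves only steps with $k<K$, so all these sums are integrable by induction on $K$. Insert the last inequality in (15). The errors then appear on the right with coefficient $4C_0L^2/(\underline Nm^2)\le1/2$ and can be absorbed. This bounds the expected sums of both $\|e_k\|^2$ and $\|\Delta_k\|^2$.

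The vector $\nabla F(x^{(k+1)})-g_k-D_k\Delta_k/\alpha_k$ lies in $\partial P(x^{(k+1)})$ and has norm at most $\|e_k\|+(m+\mu/\underline\alpha)\|\Delta_k\|$. The stated bound follows.

If $\sum_k\eta_k<\infty$, both series in the statement converge almost surely. Then $P(x^{(k)})$ converges by (16), and limit points are stationary because $\partial P$ has a closed graph. In the convex case the sublevel sets of $P$ are bounded, so the iterates are bounded and all their limit points are solutions. □

**Remark 1.** Assumption (ii) cannot be weakened to mean-square Lipschitz continuity in Theorem 1. Let $K\ge2$, let $\xi$ be Bernoulli with parameter $p=1/(2K\underline N)$, and take $f(x,\xi)=\xi x^2/(2\sqrt p)$ and $x^{(k)}=(k-1)/K$. The mean-square Lipschitz constant is $1$, $\sigma_1=0$, and the squared steps sum to at most $1/K$. With probability at least $1/2$ only zeros are drawn, and then $\sum_{k\le K}e_k^2\ge pK/8=1/(16\underline N)$. For large $K$ and small tolerances this contradicts (15) with $L=1$.

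## 3. Practical implementation

This section discusses the choices left open in Algorithm 1.

**Selection of the tolerance.** Suppose $0<\overline V_k\le\varepsilon_k$, with $\varepsilon_k$ deterministic and non-increasing. This includes the running-statistics tolerance of [6], provided it stays positive.

- For a constant rate $\kappa$, the almost sure conclusions of Theorem 2 hold if $\sum_k\varepsilon_k\log^2k<\infty$. Indeed, $\eta_k=\sup_{j\ge k}\varepsilon_j(1+\kappa\log j)^2$ is then summable by Cauchy condensation.
- For $\kappa_k=1/\log(k+7)$ we can take $\theta_k=1$. The condition $\sum_k\varepsilon_k<\infty$, which [6] imposes on the true variances, then suffices for the sample test itself.

**Selection of the learning rate and the metric.** The clipped AdaBelief metric of [6] is admissible in Step 3. When $L\mu\overline\alpha\le1$, the line search of [6] accepts its first trial step and is admissible too. A bound of this type is also used in [6, Remark 1]. Theorem 2 does not cover the larger steps allowed in the experiments there.

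**Selection of the shrinking rate.** Let $\mathcal C_K=\sum_{k\le K}\sum_jn_{k,j}$ count all sampled gradients. Let $\nu_k=\sigma_k^2/\overline V_k$ be the sample size one would use if $\sigma_k$ were known.

**Theorem 3.** *Let $\kappa_k=\kappa$ be constant. Then*

$$\mathbb E\,\mathcal C_K\le K\underline N+C\min(K,1/\kappa)\sum_{k\le K}\mathbb E\big[\nu_k\log(2+\nu_k)\big].$$

*If $\nu_k\le\nu$ for all $k\le K$, with $\nu$ deterministic, then*

$$\mathbb E\,\mathcal C_K\le K\underline N+C\min(K,1/\kappa)\,\nu\,\big(K+\log(2+\nu)\big).$$

**Proof.** Let $J_k$ be the number of trials in iteration $k$, and let $X_k=\sum_{j\ge2}n_{k,j}$. A rejection creates a batch of size at most $2S/\overline V_k$, and $S$ has conditional mean $\sigma_k^2$. Thus $\mathbb E[X_k\mid\mathcal F_k]\le2\nu_k\mathbb E[J_k\mid\mathcal F_k]$.

Since $N_k\le\max(n_{k,1},X_k)$, induction gives $n_{k,1}\le\max\big(\underline N,\max_{i<k}(1-\kappa)^{k-i}X_i\big)$. Therefore

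$$\mathcal C_K\le K\underline N+\min(K,1/\kappa)\sum_{k\le K}X_k.$$

Each iteration has, in expectation, at most two trials of size at least $2\nu_k$. Lemma 1, applied to the bands containing smaller sizes, gives $\mathbb E[J_k\mid\mathcal F_k]\le C\log(2+\nu_k)$. If $\nu_k\le\nu$, then Lemma 1 and (6) with $J=\lceil\log_2(2+\nu)\rceil$ give $\mathbb E\sum_{k\le K}J_k\le C(K+\log(2+\nu))$. □

For example, suppose $\sigma(x)\le\bar\sigma$ for an unknown $\bar\sigma$. For a horizon $K\ge8$, take $\overline V_k=1/K$ and $\kappa=1/\log K$. By Theorem 2, a uniformly chosen iterate among $x^{(2)},\dots,x^{(K+1)}$ satisfies $\mathbb E\operatorname{dist}(0,\partial P)^2=O(1/K)$. By Theorem 3, this quantity falls below $\epsilon^2$ at an expected cost of $O(\epsilon^{-4}\log(1/\epsilon))$ gradients. With the same tolerance and no shrinking, Theorem 4 below shows that the cost can be of order $\epsilon^{-6}$.

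**Selection of an upper bound on the sample size.** For an empirical risk, [6] replaces any size above $N$ by $N$ and accepts that trial. Together with shrinking, this erases the information carried by a large rejection.

**Proposition 1.** *Let $N>\underline N$, $R=0$, $f_1(x)=\frac12(x-N)^2$ and $f_i(x)=\frac12x^2$ for $2\le i\le N$. Run Algorithm 1 with this cap, a constant $\kappa>0$ and any tolerances, sampling with or without replacement. Almost surely, the iterates do not converge to the unique minimizer $x^*=1$.*

**Proof.** Every first trial has size at most $N-1$, so it omits example $1$ with conditional probability at least $1/N$. By the conditional Borel–Cantelli lemma, this happens infinitely often. At those iterations $S=0$ and $g_k=x^{(k)}$. Hence $|x^{(k+1)}-x^{(k)}|\ge\underline\alpha|x^{(k)}|/\mu$, which excludes convergence to $1$. □

This does not contradict the theorems of [6], whose hypotheses on the gradient errors fail here. The remedy is to leave the counter $n$ uncapped and to draw multinomial multiplicities for the $N$ examples. A trial then evaluates at most $\min(n,N)$ distinct gradients, and Theorems 1–3 apply unchanged.

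## 4. Worst-case examples

Throughout this section $d=1$, $R=0$ and $f(x,\xi)=\frac12(x-\xi)^2$. The errors and sample sizes then do not depend on the iterates.

**Theorem 4.** *Let $K\ge2$, $\kappa_k=\kappa\in[0,1/2]$ and $\overline V_k=\varepsilon$.*

*a. There is a bounded $\xi$ with variance at most $K\underline N\varepsilon$ for which*

$$\mathbb E\sum_{k\le K}e_k^2\ge C^{-1}K\varepsilon\,(1+\kappa\log K)^2.$$

*b. For every $\nu\ge\underline N$, there is a two-valued $\xi$ with variance at most $\nu\varepsilon$ for which*

$$\mathbb P\Big(\mathcal C_K\ge\tfrac18\,\nu K\min(K,1/\kappa)\Big)\ge\tfrac16.$$

**Proof.** Rescale so that $\varepsilon=1$.

*a.* If $\xi=\pm\sqrt{\underline N-1}$ with equal probabilities, every batch of size $\underline N$ is accepted and $\mathbb Ee_k^2\ge1/2$. It therefore suffices to find, for $\kappa>0$, a second law with $\mathbb Ee_k^2\ge C^{-1}\kappa^2\log^2K$.

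Put $c=\kappa/144$ and let $\xi\in[0,K\underline N]$ satisfy

$$\mathbb P(\xi>s)=\frac c{\max(s,\underline N)},\qquad0\le s<K\underline N.$$

Then $\mathbb E\xi=c(1+\log K)$ and $\mathbb E\xi^2\le2cK\underline N$. We show that the sample size nevertheless keeps returning to $\underline N$.

For a trial of size $n$ we have $S/n\le2\sum_i\xi_i^2/n^2$. For $y\ge1$ and $s=n\sqrt{y/2}$ it follows that

$$\mathbb P(S/n>y)\le n\,\mathbb E\min(1,\xi^2/s^2)\le2cn/s\le3c\,y^{-1/2}.$$

On rejection $n^+/n\le2S/n$, and integrating the tail gives $\mathbb E[(n^+/n)^{1/4}\mathbf 1_{\{n^+>n\}}]\le8c$. Let $Q_k=(N_k/n_{k,1})^{1/4}$. Summing over the number of rejections,

$$\mathbb E\big[Q_k\mathbf 1_{\{Q_k>1\}}\mid\mathcal F_k\big]\le\sum_{j\ge1}(8c)^j\le9c=\kappa/16.$$

Set $U_k=(n_{k,1}/\underline N)^{1/4}\mathbf 1_{\{n_{k,1}>\underline N\}}$. Step 1 gives $U_{k+1}\le(1-\kappa)^{1/4}U_kQ_k+Q_k\mathbf 1_{\{Q_k>1\}}$. Hence

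$$\mathbb EU_{k+1}\le\Big(1-\frac\kappa4\Big)\Big(1+\frac\kappa{16}\Big)\mathbb EU_k+\frac\kappa{16}\le\Big(1-\frac{3\kappa}{16}\Big)\mathbb EU_k+\frac\kappa{16}.$$

Since $U_1=0$, we get $\mathbb EU_k\le1/3$, and so $\mathbb P(n_{k,1}=\underline N)\ge2/3$. A batch of size $\underline N$ consists of zeros with probability at least $1-c\ge3/4$. It is then accepted with $|e_k|=\mathbb E\xi$. Thus $\mathbb Ee_k^2\ge\frac12c^2(1+\log K)^2$ for every $k$.

*b.* Let $p=1/(K\underline N)$, and let $\xi$ equal $\sqrt{\nu/p}$ with probability $p$ and $0$ otherwise. The size stays at $\underline N$ until a non-zero value appears. For each $k\le K$, this first happens at iteration $k$, with exactly one non-zero value in the first batch, with probability

$$\underline Np(1-p)^{k\underline N-1}\ge\frac1{eK}.$$

So it happens for some $k\le\lceil K/2\rceil$ with probability at least $1/(2e)>1/6$. That trial has $S=\nu K>\underline N$, whence $N_k\ge\nu K$. For integers $0\le i\le\frac14\min(K,1/\kappa)$ we have $k+i\le K$ and

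$$N_{k+i}\ge(1-\kappa)^i\nu K-i\ge\nu K/2.$$

Summing over these $i$ proves the claim. □

Part *a* matches Theorem 1, applied to a constant sequence of points with $\eta_k=\varepsilon(1+\kappa\log K)^2$ for $k\le K$. Part *b* matches Theorem 3 whenever $K\ge\log(2+\nu)$.

The error in part *a* also reaches the optimization criterion. With $D_k=1$, $\alpha_k=\alpha\le1$ and $x^{(1)}=\mathbb E\xi$, we have $\alpha e_k=(1-\alpha)F'(x^{(k)})-F'(x^{(k+1)})$. Therefore

$$\sum_{k\le K}F'(x^{(k+1)})^2\ge\frac{\alpha^2}4\sum_{k\le K}e_k^2,$$

and the dependence on $\kappa$ in Theorem 2 is sharp as well.

## 5. Conclusions

A variance test with a shrinking sample size converges under the smoothness assumption of [6], provided that the counter is not capped, the tolerances decay as in Section 3 and the steps are suitably bounded. Shrinking prevents a single outlier from inflating all later batches, but it lets the test repeatedly censor rare examples. The two effects have worst-case orders $\min(K,1/\kappa)$ and $(1+\kappa\log K)^2$. Their product has minimum order $\log K$, attained for $\kappa$ of order $1/\log K$.

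Our absolute constants are large and have not been optimized, so the results identify the scaling of $\kappa$ rather than a numerical value. Extending Theorem 2 to large steps controlled only by a sampled line search remains open.
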